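# Enforcing contraction globally: a sharp growth threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main data-based programs of Hu, De Persis and Tesi enforce contraction in a constant metric on sets where the Jacobian of the dictionary is bounded. We determine how fast the Jacobian may grow if the set is to be the whole state space. Consider plants with a constant input matrix that satisfy the necessary pointwise condition with one metric and one rate. Sublinear growth always suffices, and we give an explicit controller. Planar examples show that linear growth does not, and that the growth of this controller is optimal in the worst case. With noisy data, the same threshold limits entrainment by static feedback, whatever certificate is used. For single-input plants we give a necessary and sufficient least-action condition. It leads to an exact linear matrix inequality for quadratic plants, and to a polynomial plant that is made globally contractive in a constant metric by a smooth feedback but by no polynomial one.

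## I. Introduction

Contraction is an attractive goal for data-driven control. A closed loop that contracts in a constant metric on the whole state space forgets its initial condition and entrains to periodic disturbances of any size. Neither property requires knowledge of an equilibrium.

Hu, De Persis and Tesi [1] showed how to enforce contraction from data. They express the plant through a dictionary $Z$ and compute a feedback $u=KZ(x)$ from a semidefinite program (SDP). Apart from structured cases, such as monotonic nonlinearities, they require a bounded Jacobian on the set of interest. Their polynomial examples are therefore treated on strips or boxes, and the reported gains increase as these sets widen. Can contraction on every such set be turned into global contraction? If so, is the dictionary rich enough to contain the controller?

*Contribution and related works.* Throughout, the input matrix is constant, and "contractive" refers to a constant quadratic metric, as in [1].

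1. If the necessary pointwise condition (5) holds everywhere and the Jacobian is $o(|x|)$, an explicit feedback enforces global contraction (Theorem 1).
2. This threshold is sharp (Theorem 2). For a planar plant with a linearly growing Jacobian, the SDP of [1] is feasible on every strip with the same metric and rate, but no static or dynamic feedback enforces global contraction. With arbitrarily small noise, no static feedback even makes all plants consistent with the data entrain to periodic disturbances acting on both states.
3. Below the threshold, the growth of our feedback is optimal in the worst case. Jacobian growth $|x|^a$, $0<a<1$, can force feedback growth $|x|^{(1+a)/(1-a)}$. No countable library of functions serves all plants below the threshold (Corollary 2).
4. For single-input plants of any growth, a least-action condition is necessary and sufficient (Theorem 3). From it we obtain an exact linear matrix inequality (LMI) for quadratic plants, including multi-input ones (Theorem 4). We also obtain a globally contractible polynomial plant for which no polynomial feedback works (Theorem 5).

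Condition (5) is the constant-metric case of the control contraction metric condition of Manchester and Slotine [2]. They use it to track a given trajectory by integrating a gain along paths. They also point out that this gain need not be the Jacobian of a feedback, and this is the gap studied here. For bounded Jacobians there is no gap, since a large linear gain suffices; see [3], [4] for designs of this kind. Recent designs treat recurrent networks [5] and polynomial systems [6]. We know of no earlier growth threshold or exact global criterion for this problem.

Growth thresholds are known for output-feedback stabilization [7], and Theorem 5 is in the spirit of the stable polynomial system without a polynomial Lyapunov function in [8]. The proofs borrow the forcing of a chosen periodic orbit [9], standard facts on matrix semigroups [10], [11], and the construction of a potential by minimizing over paths [12], [13].

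*Outline.* Section II states the problem. Section III gives the controller and Section IV the matching lower bounds. Section V contains the least-action condition, which Section VI applies to polynomial systems. The Appendix lists the standard facts that are used.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $\langle v\rangle=(1+|v|^2)^{1/2}$ and $\mathrm{Sym}(X)=X+X^\top$. A prime denotes a derivative or Jacobian, and $X^\dagger$ is the pseudoinverse. All feedback laws are $C^1$.

## II. Set-up and problem formulation

Consider
$$\dot x=f(x)+Bu,\qquad f(x)=AZ(x),\qquad Z(x)=\begin{bmatrix}x\\Q(x)\end{bmatrix},\tag{1}$$
where $x\in\mathbb R^n$, $Q$ is a known $C^1$ function, and $B$ has full column rank $m<n$. The columns of $N$ form a basis of $\ker B^\top$.

**Definition 1.** The closed loop $F=f+Bk$ is *contractive* on $\mathcal X$ if there are $P\succ0$ and $\lambda>0$ such that
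$$\delta^\top P^{-1}F'(x)\delta\le-\lambda\,\delta^\top P^{-1}\delta\qquad\text{for all }x\in\mathcal X,\ \delta\in\mathbb R^n.\tag{2}$$
It *entrains* if, for every continuous periodic $d:\mathbb R\to\mathbb R^n$, the system $\dot x=F(x)+d(t)$ has a globally asymptotically stable periodic solution of the same period.

Contractivity on $\mathbb R^n$ implies entrainment (Fact 1 in the Appendix).

*Dataset.* As in [1], the matrices $U_0,Z_0,X_1$ collect samples of $u$, $Z(x)$ and $\dot x$. They satisfy
$$X_1=AZ_0+BU_0+ED_0,\qquad D_0D_0^\top\preceq\Delta\Delta^\top,$$
with $E,\Delta$ known and $D_0$ unknown. A plant $(\tilde A,\tilde B)$ is *consistent* if it satisfies these relations with some $D$ in place of $D_0$. Put $W_0=\begin{bmatrix}U_0\\Z_0\end{bmatrix}$.

The design in [1, Theorem 3] assumes
$$Q'(x)^\top Q'(x)\preceq R_QR_Q^\top\qquad\text{on }\mathcal X.\tag{3}$$
It seeks $P\succ0$, $Y_1$, $G_2$ and $\alpha,\mu>0$ such that $Z_0[\,Y_1\ \ G_2\,]=\mathrm{diag}(P,I)$ and, for all vectors $p,\zeta$,
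$$\begin{aligned}&2p^\top X_1(Y_1p+G_2\zeta)+\alpha|p|^2+|R_Q^\top Pp|^2-|\zeta|^2\\&\qquad+\mu|\Delta^\top E^\top p|^2+\mu^{-1}|Y_1p+G_2\zeta|^2\le0.\end{aligned}\tag{4}$$
This is the LMI of [1] after a Schur complement, and we call it *the SDP*. For noise-free data the two terms containing $\mu$ are dropped. A solution yields a feedback $KZ(x)$ satisfying (2) with $\lambda=\alpha/(2\|P\|)$.

*Problem.* The feedback disappears from (2) when $B^\top P^{-1}\delta=0$. Global contractivity therefore requires
$$B^\top P^{-1}\delta=0\ \Longrightarrow\ \delta^\top P^{-1}f'(x)\delta\le-\lambda\,\delta^\top P^{-1}\delta\qquad\text{for all }x\in\mathbb R^n.\tag{5}$$
This condition holds whenever the SDP is feasible on every ball with the same $P$ and $\alpha$. We ask when it is also sufficient, and what the feedback must then look like.

For contractivity it is enough to consider static feedback.

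**Lemma 1.** *Suppose that a $C^1$ controller $\dot\xi=\varphi(x,\xi)$, $u=k(x,\xi)$, with $\xi\in\mathbb R^{n_c}$, makes the joint system contractive on $\mathcal X\times\mathbb R^{n_c}$. Then, for some matrix $L$, the feedback $u=k(x,Lx)$ makes (1) contractive on $\mathcal X$.*

*Proof.* Let $\mathcal P^{-1}$ be the joint metric, let $P$ and $P_{21}$ form the first block column of $\mathcal P$, and put $L=P_{21}P^{-1}$. Then $\mathcal P^{-1}(\delta,L\delta)=(P^{-1}\delta,0)$. The joint inequality at the point $(x,Lx)$ in the direction $(\delta,L\delta)$ is thus (2). ∎

## III. Control design

### A. Growth bounds

A *growth bound* is a concave, nondecreasing $C^1$ function $\omega:[0,\infty)\to[1,\infty)$. It is *sublinear* if $\omega(r)=o(r)$. Every continuous Jacobian that is $o(|x|)$ is dominated by a sublinear growth bound (Fact 4).

Concavity gives $r\omega'(r)<\omega(r)$, so $r/\omega(r)$ has a positive derivative. For sublinear $\omega$, let $\Lambda$ be the inverse of this function. Thus $\Lambda$ is increasing and $C^1$, and we have
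$$\Lambda(t)=t\,\omega(\Lambda(t))\ge t,\qquad \Gamma(t):=\Lambda(t)^2/t\ge\Lambda(t).\tag{6}$$
For $\omega(r)=(1+r)^a$ with $0<a<1$, these functions have orders $t^{1/(1-a)}$ and $t^{(1+a)/(1-a)}$. For $\omega(r)$ of order $r/\log r$, both grow exponentially.

We say that $k$ *grows at most like* $\Gamma$ if $\max_{|x|\le t}|k(x)|\le\Gamma(ct)$ for some $c>0$ and all large $t$. Growth *at least like* $\Gamma$, and the same notions for $\Lambda$, are defined analogously. Since $\Lambda(t)/t$ and $\Gamma(t)/t$ are nondecreasing, constant factors can be absorbed into $c$.

### B. Contractivity under sublinear growth

The gain must increase with $|x|$ to dominate the Jacobian, but its variation adds a new term to the Jacobian. The feedback below holds the gain nearly constant along each level set of $y$ over a region large enough to control that term.

**Theorem 1.** *Let (5) hold, and let $\|f'(x)\|\le c\,\omega(|x|)$ on $\mathbb R^n$ for a sublinear growth bound $\omega$. Put $C=B^\top P^{-1}$, $y=Cx$ and*
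$$\varrho(x)=\sqrt{|x|^2+\Lambda(\gamma\langle y\rangle)^2},\qquad k(x)=-\gamma\,\omega(\varrho(x))^2\,y.\tag{7}$$
*Let $c_1=2(c+\lambda)\|P^{-1}\|\|C^\dagger\|$ and $\gamma\ge(c_1+2)^2\|P\|/(2\lambda)$. Then the closed loop is contractive on $\mathbb R^n$ with metric $P^{-1}$ and rate $\lambda/2$. Moreover, $k$ grows at most like $\Gamma$.*

*Proof.* Write $\bar\omega=\omega(\varrho)\ge\omega(|x|)$. Differentiation gives the first relation below, with a scalar $\tau(x)\ge0$. The second follows from $\omega'(\varrho)\le\omega(\varrho)/\varrho$ and $\varrho/\omega(\varrho)\ge\gamma\langle y\rangle$:
$$\varrho'\delta=x^\top\delta/\varrho+\tau\,y^\top C\delta,\qquad\gamma|y|\,\omega'(\varrho)\le1.\tag{8}$$
Now $k'\delta=-\gamma\bar\omega^2C\delta-2\gamma\bar\omega\,\omega'(\varrho)(\varrho'\delta)\,y$. The term containing $\tau$ contributes a nonpositive multiple of $(y^\top C\delta)^2$ to $(C\delta)^\top k'\delta$. Hence
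$$\delta^\top P^{-1}Bk'\delta\le-\gamma\bar\omega^2|C\delta|^2+2\bar\omega|C\delta||\delta|.$$

Decompose $\delta=\delta_0+\delta_1$ with $\delta_1=C^\dagger C\delta$. Then $C\delta_0=0$ and $|\delta_0|\le|\delta|$. For $\Xi=P^{-1}(f'+\lambda I)$, condition (5) gives $\delta_0^\top\Xi\delta_0\le0$, so
$$\delta^\top\Xi\delta\le\delta_1^\top\Xi\delta+\delta_0^\top\Xi\delta_1\le c_1\bar\omega|C\delta||\delta|.$$
Adding the two estimates and maximizing over $\bar\omega|C\delta|$ yields
$$\delta^\top P^{-1}(F'+\lambda I)\delta\le\frac{(c_1+2)^2}{4\gamma}|\delta|^2\le\frac\lambda2\,\delta^\top P^{-1}\delta.$$

Finally, let $|x|\le t$ with $t\ge1$, and put $s=(1+\gamma)(1+\|C\|)t$. Then $\gamma\langle y\rangle\le s$ and $\varrho\le\sqrt2\Lambda(s)$. By concavity and (6), $\bar\omega\le\sqrt2\Lambda(s)/s$. Therefore $|k(x)|\le2\Gamma(s)$. ∎

### C. Discussion

*On the use of data.* For noise-free data with $W_0$ of full row rank, $[\,B\ \ A\,]=X_1W_0^\dagger$. The controller (7) can thus be computed from the data once $P$ is found. If the unbounded part of $Q'$ has known directions, one added linear constraint in the SDP gives a sufficient test.

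**Corollary 1.** *For such data, replace (3) by*
$$Q'(x)^\top Q'(x)\preceq R_QR_Q^\top+\omega(|x|)^2R_1R_1^\top\qquad\text{on }\mathbb R^n,$$
*where $\omega$ is a sublinear growth bound. If the SDP has a solution with $N^\top PR_1=0$, then (7) makes (1) contractive on $\mathbb R^n$ for all large $\gamma$.*

*Proof.* If $B^\top P^{-1}\delta=0$, then $\delta\in\mathrm{im}(PN)$. Hence $R_1^\top\delta=0$ and $|Q'\delta|\le|R_Q^\top\delta|$. Substituting $p=P^{-1}\delta$ and $\zeta=Q'\delta$ in (4) gives $2p^\top f'\delta\le-\alpha|p|^2$. This implies (5), and Theorem 1 applies. ∎

*On integral control.* Theorem 1 can be applied to a plant extended by an integrator of the tracking error. If the extended plant meets its hypotheses, the closed loop has a globally exponentially stable equilibrium for all constant references and disturbances. The error vanishes there, as in [1, Corollary 4].

## IV. Limits of the design, with and without noise

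Let $\omega$ be an unbounded growth bound with $\omega'\le1$. It need not be sublinear; $\omega(r)=1+r$ is allowed. With $x=(\eta,y)$ and $q(\eta)=\omega(\langle\eta\rangle)$, consider
$$\dot\eta=g(\eta,y):=-2\eta+q(\eta)\sin y,\qquad\dot y=u.\tag{9}$$
The dictionary has the single nonlinearity $Q=q(\eta)\sin y$. We have $|q'|\le1$ and $\omega(|\eta|)\le q(\eta)\le2\omega(|\eta|)$. In particular, (5) holds with $P=I$ and $\lambda=1$.

**Assumption 1.** The data from (9) satisfy $B\in\mathrm{im}\,E$ and $D_0D_0^\top\prec\Delta\Delta^\top$. The matrix $W_0$ has full row rank, and $\epsilon:=\|E\Delta\|\|W_0^\dagger\|\le1/10$.

Both matched noise ($E=B$) and unstructured noise ($E=I$) are covered, and $\epsilon$ may be arbitrarily small.

**Theorem 2.** *Consider (9) under Assumption 1.*

*(a) If $E=B$, then on every strip $\mathcal X=[-w,w]\times\mathbb R$ there is an $R_Q$ satisfying (3) for which the SDP is feasible with $P=I$ and $\alpha=1/2$.*

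*(b) If $\omega$ is not sublinear, no static or dynamic feedback makes (9) globally contractive. Moreover, no static feedback makes all consistent plants entrain.*

*(c) If $\omega$ is sublinear, one static feedback growing at most like $\Gamma$ makes all consistent plants globally contractive, each in its own metric. Every static feedback that makes (9) globally contractive grows at least like $\Gamma$.*

*(d) If $\omega$ is sublinear, one static feedback growing at most like $\Lambda$ makes all consistent plants entrain. Every static feedback with this property grows at least like $\Lambda$.*

The lower bounds rest on two lemmas. For a feedback $k$ and a number $\theta$, put $\kappa=k+\theta\eta$ and $F_\theta=(g,\kappa)$. Call $F_\theta$ *nonexpansive* in a norm $|\cdot|_*$ if $|e^{tF_\theta'(x)}\delta|_*\le|\delta|_*$ for all $x$, $\delta$ and $t\ge0$.

**Lemma 2.** *If $F_\theta$ is nonexpansive in some norm, then $\omega$ is sublinear and $k$ grows at least like $\Lambda$. If the norm comes from an inner product, $k$ grows at least like $\Gamma$.*

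*Proof.* We bound the change of $\kappa$ along lines of two slopes, and then follow a path made of such lines.

The function $\nu(s)=|(1,s)|_*$ is convex and coercive. Let $a$ be a subgradient of $\nu$ at $s$. The row vector $\phi=(\nu(s)-as,\ a)$ satisfies $\phi\delta\le|\delta|_*$ whenever $\delta_1>0$, with equality at $\delta=(1,s)$. For this $\delta$ and small $t\ge0$, we therefore have $\phi e^{tF_\theta'}\delta\le\phi\delta$. Differentiating at $t=0$ gives, at every point,
$$(\nu(s)-as)(\partial_\eta g+s\,\partial_yg)+a(\partial_\eta\kappa+s\,\partial_y\kappa)\le0.\tag{10}$$

At a minimizer $s$ of $\nu$ we can take $a=0$, which gives $-2+q'\sin y+sq\cos y\le0$ everywhere. Since $q$ is unbounded, $s=0$. Thus $0$ is the only minimizer, and $as>0$ whenever $s\ne0$.

Take $s=\pm1/v$ with $v>0$ and divide (10) by $as$. Along any line of slope $d\eta/dy=\pm v$, we obtain
$$\frac{d\kappa}{dy}\le\mp\psi_\pm\frac{dg}{dy},\qquad\psi_\pm=\frac{\nu(s)-as}{|a|}.\tag{11}$$
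The numbers $\psi_\pm$ do not depend on the point. Since $|a|\le|(0,1)|_*$, there are $c_0,v_0>0$ with $\psi_\pm\ge c_0$ for all $v\ge v_0$. For an inner-product norm, $\nu(s)=\nu(0)\sqrt{1+s^2/M}$ for some $M>0$, and then $\psi_\pm=Mv$.

Let $j\ge1$ be an integer, and let $R$ satisfy $R\le j\omega(R)$ and $v:=R/(2\pi j)\ge v_0$. Start at $(0,-\pi/2)$ and increase $y$ as follows.

- Use slope $v$ for $j$ periods of the sine, reaching $\eta=R$. The change of $g$ is $-2R-q(R)+q(0)\ge-3R$, so $\kappa$ increases by at most $3R\psi_+$.
- Repeat $4j$ times: slope $v$ for half a period, then slope $-v$ for half a period. On the first half, $g$ increases by
$$q(R+\pi v)+q(R)-2\pi v\ge2\omega(R)-R/j\ge R/j.$$
On the second half it decreases by the same amount. Each repetition lowers $\kappa$ by at least $(\psi_++\psi_-)R/j$.
- Use slope $-v$ for $j$ periods, returning to $\eta=0$. Here $\kappa$ increases by at most $3R\psi_-$.

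Since $\kappa=k$ on $\eta=0$, summing gives
$$k(0,-\pi/2)-k(0,12\pi j-\pi/2)\ge(\psi_++\psi_-)R.\tag{12}$$

If $\omega$ is not sublinear, $\omega(R)/R$ decreases to a positive limit. For one fixed $j$, every large $R$ is then admissible. The left side of (12) is fixed and the right side is at least $2c_0R$, a contradiction.

So $\omega$ is sublinear. Take $R=\Lambda(j)$, for which $v=\omega(R)/(2\pi)\ge v_0$ when $j$ is large. The right side of (12) is at least $2c_0\Lambda(j)$, and it equals $M\Gamma(j)/\pi$ for an inner-product norm. Choosing $j=\lfloor t/(12\pi)\rfloor$ proves both growth claims. ∎

The next lemma shows that uncertainty in a single coefficient forces such a norm to exist.

**Lemma 3.** *If $F_\theta$ entrains for two different values of $\theta$, then for one of them it is nonexpansive in some norm.*

*Proof.* Choose a value for which $\partial_\eta\kappa$ is not identically zero, and write $F=F_\theta$. Let $\mathcal S$ be the semigroup of finite products of matrices $e^{t_iF'(x_i)}$ with $t_i\ge0$.

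Every periodic $C^1$ curve $x(t)$ solves the forced system with $d=\dot x-F(x)$. By entrainment it is stable, so its monodromy matrix has spectral radius at most one (Fact 2). Let the curve rest at each $x_i$ for time $t_i$ and travel along the segments between these points in a time tending to zero. Its monodromy matrix tends to the corresponding product. Hence every element of $\mathcal S$ has spectral radius at most one.

We claim that $\mathcal S$ is bounded. Suppose first that its elements have no common complex eigenvector. By Fact 3, $\mathcal S$ contains a basis $V_1,\dots,V_4$ of $\mathbb C^{2\times2}$. The inequalities $|\mathrm{tr}(XV_i)|\le2$, valid for all $X\in\mathcal S$, then bound $X$.

Otherwise, the matrices $F'(x)$ have a common eigenvector. Since $\partial_yg\not\equiv0$, it can be written as $(1,s)$. Its eigenvalue $\partial_\eta g+s\,\partial_yg$ has nonpositive real part everywhere, which forces $\operatorname{Re}s=0$ because $q$ is unbounded. Also $s\ne0$, because $\partial_\eta\kappa\not\equiv0$. In the basis $(1,s),(1,\bar s)$, every element of $\mathcal S$ is thus diagonal with entries of modulus at most one. This proves the claim.

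The required norm is $|\delta|_*=\sup_{X\in\mathcal S}|X\delta|$. ∎

*Proof of Theorem 2.* For (a), take $R_Q=\sqrt2\,\mathrm{diag}(1,q(w))$. Given $\gamma>0$, define $Y_1,G_2,\mu$ by
$$Y_1p+G_2\zeta=W_0^\dagger v,\qquad v=(-\gamma p_2,p_1,p_2,\zeta),\qquad\mu=\gamma\|W_0^\dagger\|/\|\Delta\|.$$
The equality constraint holds with $P=I$, and
$$X_1W_0^\dagger v=(-2p_1+\zeta,\ -\gamma p_2+D_0W_0^\dagger v).$$
The term of (4) containing $D_0$ is at most $\epsilon(\gamma p_2^2+|v|^2/\gamma)$, and so is the sum of the two terms containing $\mu$. The left side of (4) is therefore at most
$$-\tfrac32p_1^2+2p_1\zeta-\zeta^2+\big(2q(w)^2+\tfrac12-(2-4\epsilon)\gamma\big)p_2^2+\frac{2\epsilon}{\gamma}(|p|^2+\zeta^2).$$
This form is negative definite for large $\gamma$.

We turn to the lower bounds. A globally contractive closed loop is nonexpansive in an inner-product norm. Lemmas 1 and 2 therefore give the first claim of (b) and the lower bound in (c). The plant obtained by replacing $\dot y=u$ with $\dot y=\theta\eta+u$ is consistent for all small $\theta$, since $B\in\mathrm{im}\,E$ and the noise bound is strict. Lemmas 3 and 2 then give the second claim of (b) and the lower bound in (d).

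It remains to construct the feedbacks. Every consistent plant satisfies
$$\big\|[\,\tilde B-B\ \ \ \tilde A-A\,]\big\|=\|E(D_0-D)W_0^\dagger\|\le1/5.$$
Thus $\tilde B=b\,(\sigma,1)$ with $4/5\le b\le6/5$ and $|\sigma|\le1/4$. In the coordinates $z=\eta-\sigma y$ and $y$, it reads $\dot z=\tilde g$, $\dot y=\tilde h+bu$. Since $\partial_\eta g\le-1$ and $|\partial_\eta Z|\le\sqrt2$,
$$\partial_z\tilde g\le-\tfrac23,\qquad|\partial_z\tilde h|\le\tfrac13,\qquad|\partial_y\tilde g|,\ |\partial_y\tilde h|\le c\,\omega(|x|),$$
where $c$ is an absolute constant.

The metric $z^2+y^2/b$ satisfies (5) with $\lambda=2/3$, and it gives $C=(0,1)$ for every consistent plant. The constants in Theorem 1 are uniformly bounded, so one feedback (7) serves them all. This proves (c).

For (d), use $k=-\gamma\bar\omega y$, where $\bar\omega=\omega(\varrho)$ and $\varrho$ is as in (7). By (8), $|\partial_zk|\le1$ and $\partial_yk\le2-\gamma\bar\omega$. In the norm $|z|+|y|/4$, the closed-loop Jacobian has matrix measure at most
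$$\max\Big\{-\tfrac23+\tfrac14\big(\tfrac13+\tfrac65\big),\ \ 5c\bar\omega+3-\tfrac45\gamma\bar\omega\Big\}.$$
This is at most $-1/4$ for large $\gamma$, so Fact 1 gives entrainment. The last step of the proof of Theorem 1 now gives $|k|\le\sqrt2\Lambda(s)$. ∎

**Remark 1.** The lower bounds on contractivity hold even if (9) is known exactly. Those on entrainment do need noise. For the exact plant, $u=-y$ produces a cascade of two scalar contractive systems, which entrains. For $\omega(r)=1+r$, an arbitrarily small uncertainty thus turns a problem solved by a linear gain into one that no static feedback solves. We make no such claim about entrainment under dynamic feedback.

Below the threshold, the necessary growth of the feedback has no universal bound.

**Corollary 2.** *For every nondecreasing $\Phi:[0,\infty)\to[0,\infty)$ there is a sublinear $\omega$ for which (9) has the following property. Every static feedback that makes it globally contractive, or makes all consistent plants entrain under Assumption 1, satisfies $\max_{|x|\le t}|k(x)|\ge\Phi(t)$ for large $t$.*

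*In particular, given continuous functions $Z_1,Z_2,\dots:\mathbb R^2\to\mathbb R$, there is a sublinear $\omega$ for which both goals are achievable, but not by any finite linear combination of $\eta$, $y$, $Q$ and the $Z_i$.*

*Proof.* Put $R_j=j^2+\Phi((j+1)^2)$ and $\omega_0(r)=\sup_{j\ge1}\min(r,R_j)/j$. This function is nondecreasing, unbounded and at most $r$. It is $o(r)$, since $\omega_0(r)\le R_j+r/j$ for every $j$.

Fact 4 gives a sublinear growth bound $\omega\ge\omega_0$ with $\omega'\le1$. As $\omega(R_j)\ge R_j/j$, we have $\Lambda(j)\ge R_j$. For any $c>0$ and large $t$, it follows that $\Lambda(ct)\ge\Phi(c^2t^2)\ge\Phi(t)$. Theorem 2 gives the first claim.

For the second, take $\Phi(t)=t^3+t\sum_{i\le t}\max_{|x|\le t}|Z_i(x)|$. Every linear combination in question is $o(\Phi(t))$ on the ball of radius $t$. ∎

## V. An exact condition for single-input systems

The threshold is a worst-case statement, and particular plants beyond it can still be made contractive. We now characterize them when $m=1$.

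Given $P$, linear changes of state and input bring the plant and the metric to the *split form*
$$\dot\eta=g(\eta,y),\qquad\dot y=h(\eta,y)+u,\qquad x^\top P^{-1}x=\eta^\top M\eta+|y|^2,\tag{13}$$
with $y\in\mathbb R^m$ and $M\succ0$. To see this, decompose $\mathbb R^n$ into $\mathrm{im}\,B$ and its orthogonal complement in the metric. One may also arrange $M=I$. We write $\kappa=h+k$.

In examples the plant is already in this form, with $m=1$, while the metric is unknown. Every metric is then a positive multiple of $\eta^\top M\eta+(y+L\eta)^2$ for some row vector $L$, and (5) implies
$$v^\top M\big(\partial_\eta g\,v-(Lv)\,\partial_yg\big)\le0\qquad\text{for all }v.\tag{14}$$
The same holds at each point of $\mathcal X$ if the closed loop is contractive only on $\mathcal X$.

Let $m=1$ and assume (13). A *curve* is the graph of a continuous, piecewise $C^1$ function $\eta:[y_0,y_1]\to\mathbb R^{n-1}$. It is a *loop* if $\eta$ vanishes at both ends. Define a Lagrangian and its action by
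$$\mathcal L_\lambda(x,v)=-v^\top M\big(\partial_\eta g(x)v+\partial_yg(x)\big)-\lambda v^\top Mv,\qquad\mathcal A_\lambda(\eta)=\int_{y_0}^{y_1}\mathcal L_\lambda\big((\eta,y),\eta'\big)\,dy.\tag{15}$$

**Theorem 3.** *A single-input plant can be made contractive on $\mathbb R^n$ in the metric (13) if and only if there is $\lambda>0$ such that, for every $w>0$, the action $\mathcal A_\lambda$ is bounded below on the loops over $[-w,w]$.*

*Proof.* By homogeneity and continuity, it suffices to check (2) on the vectors $\delta=(v,1)$. Thus (2) is equivalent to
$$\partial_\eta\kappa\,v+\partial_y\kappa\le\mathcal L_\lambda(x,v)-\lambda\qquad\text{for all }v.\tag{16}$$
Integrating along a curve from $p$ to $x$ that lies in the contraction region gives
$$\kappa(x)-\kappa(p)\le\mathcal A_\lambda\le\mathcal A_0.\tag{17}$$
This proves necessity.

For sufficiency we construct a continuous potential and then smooth it, following the method of [12], [13]. A curve with both endpoints in the ball of integer radius $j$ extends to a loop over $[-j-1,j+1]$ by two straight segments of uniformly bounded action. Hence there are nondecreasing numbers $\ell_j\ge0$ with $\mathcal A_\lambda\ge-\ell_j$ on all such curves.

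Choose a continuous function $\beta(p)\ge|p|+\ell_{\lfloor|p|\rfloor+1}$ and define
$$\kappa_0(x)=\inf\{\beta(p)+\mathcal A_{\lambda/2}(\eta)\}.$$
The infimum is over all points $p$ and all curves from $p$ to $x$, including the one-point curve. Thus $\kappa_0\le\beta$. For $|x|\le j$, every candidate satisfies
$$\beta(p)+\mathcal A_{\lambda/2}(\eta)\ge|p|-\ell_j+\frac\lambda2\int\eta'^\top M\eta'\,dy.$$
So $\kappa_0$ is finite. For candidates within one of the infimum, both $|p|$ and $\int|\eta'|^2$ are bounded uniformly over $|x|\le j$. By the Cauchy–Schwarz inequality, these curves lie in a fixed compact set. The functions $\beta$ and $g'$ are uniformly continuous near that set, so translating such a curve by a small vector changes its cost by a uniformly small amount. Hence $\kappa_0$ is continuous.

Appending a segment to a curve shows that, for $t>0$,
$$\kappa_0(x+t(v,1))-\kappa_0(x)\le\int_0^t\mathcal L_{\lambda/2}(x+s(v,1),v)\,ds.$$
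Convolve this inequality with a nonnegative mollifier, divide by $t$ and let $t\to0$. The Lagrangian is a quadratic polynomial in $v$ with continuous coefficients. On any given compact set, a sufficiently fine mollification $\hat\kappa$ of $\kappa_0$ therefore satisfies
$$\hat\kappa'(x)(v,1)\le\mathcal L_{\lambda/2}(x,v)+\tfrac\lambda8(1+v^\top Mv)\qquad\text{for all }v.$$

Let $(\chi_i)_{i\ge1}$ be a smooth, locally finite partition of unity with compact supports. Choose mollifications $\kappa_i$ that satisfy the last inequality on the support of $\chi_i$, together with
$$|\kappa_i-\kappa_0|\,|\chi_i'(x)(v,1)|\le2^{-i}\tfrac\lambda8(1+v^\top Mv).$$
Put $\kappa=\sum_i\chi_i\kappa_i-\lambda y/2$. Since $\sum_i\chi_i'=0$,
$$\kappa'(x)(v,1)\le\mathcal L_{\lambda/2}(x,v)+\tfrac\lambda4(1+v^\top Mv)-\tfrac\lambda2=\mathcal L_{\lambda/4}(x,v)-\tfrac\lambda4.$$
This is (16) with rate $\lambda/4$, and $k=\kappa-h$ is the required feedback. ∎

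## VI. Polynomial systems

### A. Quadratic systems

Quadratic plants lie exactly at the threshold. For them the action condition reduces to finitely many linear constraints, also when $m>1$.

**Theorem 4.** *Let $f$ be a polynomial of degree at most two, with $f'(x)=A_0+\sum_ix_iA_i$. Some feedback makes (1) contractive on $\mathbb R^n$ in the metric $P^{-1}$ if and only if*
$$N^\top\mathrm{Sym}(A_0P)N\prec0,\qquad N^\top A_iPN=0\quad(i=1,\dots,n).\tag{18}$$
*In that case a polynomial feedback of degree three suffices.*

*Proof.* Use the split form with $M=I$. There, (18) says that $\partial_\eta g$ is constant and has a negative definite symmetric part.

Suppose that a feedback exists, and write $\partial_\eta g=G+\sum_i\eta_iT_i+\sum_jy_jS_j$. By (5), $\mathrm{Sym}(G)\prec0$ and all $T_i,S_j$ are skew-symmetric. The array $\partial_{\eta_i}\partial_{\eta_j}g_l$ is then symmetric in $(i,j)$ and skew-symmetric in $(j,l)$, so it vanishes. Hence
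$$g=G\eta+\sum_jy_jS_j\eta+g_0(y).$$

Set all components of $y$ except $y_j$ to zero. On this subspace, (16) and (17) hold with $\kappa_j$ in place of $\kappa$. For a fixed loop $\eta$ and $R\to\infty$,
$$\mathcal A_0(R\eta)=-R^2\int\eta'^\top(G\eta'+S_j\eta)\,dy_j+O(R).$$
If $S_j\ne0$, choose $v_1,v_2$ with $v_2^\top S_jv_1>0$. Let $\eta$ traverse the triangle $0,v_1,v_2,0$ over $[-w,w]$, linearly on each third of the interval. The integral equals $v_2^\top S_jv_1+O(1/w)$, which is positive for large $w$. Letting $R\to\infty$ contradicts (17). Thus every $S_j$ vanishes.

Conversely, (18) gives $g=G\eta+g_0(y)$, with $\mathrm{Sym}(G)\preceq-2\lambda I$ for some $\lambda>0$ and $\|g_0'(y)\|\le c\langle y\rangle$. For $k=-h-\gamma\langle y\rangle^2y$,
$$\delta^\top F'\delta\le-\lambda|\delta_\eta|^2+c\langle y\rangle|\delta_\eta||\delta_y|-\gamma\langle y\rangle^2|\delta_y|^2.$$
This is at most $-\lambda|\delta|^2/2$ for large $\gamma$. ∎

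Condition (5) only makes the symmetric part of $N^\top A_iPN$ vanish, so the skew-symmetric part is the entire global obstruction. For noise-free data with $W_0$ of full row rank, (18) with $P\succ0$ is an exact data-based SDP.

**Example 1.** Consider the Lorenz system with an input in its first equation:
$$\dot y=\sigma(\eta_1-y)+u,\qquad\dot\eta=-H\eta+yJ\eta+\rho ye_1.$$
Here $H=\mathrm{diag}(1,b)$ with $b>0$, $e_1=(1,0)$, and $J$ is the rotation by $\pi/2$. Condition (5) holds with $P=I$. Nevertheless, *the system can be made contractive on the slab $|y|\le w$ if and only if $w<\pi\sqrt b$.* This covers all feedbacks and all constant metrics. For $b=8/3$ the limit is about $5.13$.

Suppose that $w\ge w_0:=\pi\sqrt b$ and that a feedback exists. Since $\partial_yg=J\eta+\rho e_1$ ranges over $\mathbb R^2$, (14) forces $L=0$. Because $(H^{-1}J)^2=-I/b$, every velocity $\eta'=e^{yH^{-1}J}v$ has period $2w_0$ and mean zero. It therefore defines a loop over $[-w_0,w_0]$. Along this loop $H\eta'-J\eta$ is constant, so
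$$\mathcal A_\lambda=-\int y\,\eta'^\top MJ\eta'\,dy-\lambda\int\eta'^\top M\eta'\,dy.$$
Take $v\ne0$, and form a second loop by shifting the velocity a quarter period. The two values of $\eta'^\top MJ\eta'$ have a constant sum, so the first integrals cancel when the actions are added. One of the loops thus has negative action. Scaling it contradicts (17).

If $w<w_0$, choose $\lambda>0$ so small that $H_\lambda=H-\lambda I\succ0$ and $w<\pi\sqrt{b_\lambda}$, where $b_\lambda=\det H_\lambda$. On the slab take $M=I$ and
$$\kappa=a(y)\,\eta^\top H_\lambda\eta-\rho\eta_1-\lambda y,\qquad a(y)=-\frac1{2\sqrt{b_\lambda}}\tan\frac y{2\sqrt{b_\lambda}}.$$
Since $J^\top H_\lambda^{-1}J=H_\lambda/b_\lambda$, maximizing over $v$ reduces (16) to $a'+a^2+1/(4b_\lambda)\le0$. This holds with equality.

### B. Polynomial dictionaries do not suffice

By Theorem 4, adding cubic monomials to the controller is enough for quadratic plants. For higher degrees, no set of monomials need be enough.

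**Theorem 5.** *The plant*
$$\dot r=-(1+y^6+r^2)\,r,\qquad\dot z=-(1+y^2r^2+z^4)\,z,\qquad\dot y=u\tag{19}$$
*is made contractive on $\mathbb R^3$ by a smooth feedback. It is not made globally contractive, in any constant metric, by a static or dynamic controller whose output is polynomial, or rational with a nowhere vanishing denominator.*

*Proof.* Let $\eta=(r,z)$ and put
$$H_1=1+y^6+3r^2\ge2|y^3r|,\qquad H_2=1+y^2r^2+5z^4\ge4|yr|z^2.$$
Then $(2y^2rz)^2\le H_1H_2$, and therefore
$$-v^\top\partial_\eta g\,v=H_1v_1^2+H_2v_2^2+2y^2rz\,v_1v_2\ge\tfrac12(H_1v_1^2+H_2v_2^2).$$
Take $M=I$, $\lambda=1/4$ and $k$ independent of $z$. Since $H_1,H_2\ge1$, completing squares shows that (16) follows from
$$\partial_yk+\frac{(\partial_rk-6y^5r)^2}{H_1}+\frac{4y^2r^4z^2}{H_2}+\frac14\le0.$$

Choose $k=-(y+y^3)\langle r\rangle^3-k_0(y)$. The second term is at most $27\langle y\rangle^{10}\langle r\rangle^2$, and the third is at most $|y||r|^3$. As $1+3y^2-|y|\ge1/2$, the left side is at most
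$$-\tfrac12\langle r\rangle^3+27\langle y\rangle^{10}\langle r\rangle^2+\tfrac14-k_0'\ \le\ c\langle y\rangle^{30}-k_0'$$
for an absolute constant $c$. Taking $k_0'=c\langle y\rangle^{30}$ proves the first claim.

Now let $k$ be any static feedback that enforces global contraction, in any constant metric. The left side of (14) is a quadratic polynomial in $r$. At $y=1$, its coefficient of $r^2$ is
$$-3(Mv)_1v_1-(Mv)_2v_2+2(Lv)(Mv)_2\,z.$$
This must be nonpositive for all $z$, so $(Lv)(Mv)_2=0$ for all $v$. Hence $L=0$, and (17) applies with $\kappa=k$.

Consider the segments from $(0,0,y-w)$ to $(r,0,y)$ and from $(r,0,y)$ to $(0,0,y+w)$. Each has action $\mathcal A_0=M_{11}(1+y^6+r^2)r^2/w$. By (17),
$$\limsup_{|r|\to\infty}\frac{|k(r,0,y)|}{r^4}\le\frac{M_{11}}w.$$
Since $w$ is arbitrary, $\Pi(r):=k(r,0,-1)-k(r,0,1)$ is $o(r^4)$.

Next keep $r$ constant and put $z=\varepsilon|r|^{1/2}\chi(y)$ on $[-1,1]$, where $\chi(y)=(1-|y|)^2$. An integration by parts gives
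$$\mathcal A_0=M_{22}|r|^3\Big(\varepsilon^2\!\int(y^2\chi'^2-\chi^2)\,dy+5\varepsilon^6\!\int\chi^4\chi'^2\,dy\Big)+O(|r|^{3/2}).$$
The two integrals equal $-2/15$ and $8/11$, so the bracket is negative for $\varepsilon=1/3$. By (17), there is $c_0>0$ with $\Pi(r)\ge c_0|r|^3$ for all large $|r|$, of either sign.

If $k$ were rational, $\Pi$ would be asymptotic to one monomial $ar^j$ at both ends of the real line. The two estimates force $j=3$, but $ar^3$ is negative at one end. This is a contradiction. Lemma 1 extends the conclusion to dynamic controllers. ∎

## VII. Conclusions

Under the pointwise condition (5), the bounded Jacobian in [1] can be replaced by a Jacobian that is $o(|x|)$, but not by one that is $O(|x|)$. The controller may have to leave the dictionary, and the growth $\Gamma$ of our feedback cannot be reduced in general. For the planar family with noisy data and static feedback, asking only for entrainment lowers the necessary growth to $\Lambda$ and leaves the threshold unchanged.

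We have not obtained a counterpart of Theorem 3 for general multi-input plants. We also do not know whether a polynomial plant can require a feedback of faster than polynomial growth.

## Appendix

**Fact 1** (see [14]). If the matrix measure of $F'(x)$ in a fixed norm is at most $-\lambda<0$ on $\mathbb R^n$, then $F$ entrains. Indeed, the forced solutions are bounded and approach each other at rate $\lambda$, so the period map is a contraction. For the norm $|\delta_1|+a|\delta_2|$ with $a>0$, the measure of $X$ is $\max\{X_{11}+a|X_{21}|,\ X_{22}+|X_{12}|/a\}$.

**Fact 2.** Let $F$ be $C^1$. A periodic solution of $\dot x=F(x)+d(t)$ is unstable if its monodromy matrix has an eigenvalue of modulus greater than one. This is the principle of linearized instability for the period map.

**Fact 3** (Burnside's theorem; see [11]). A multiplicative semigroup of complex $2\times2$ matrices with no common eigenvector spans $\mathbb C^{2\times2}$.

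**Fact 4.** Let $\omega_0:[0,\infty)\to[0,\infty)$ be nondecreasing and $o(r)$. The infimum $\hat\omega$ of its affine majorants is continuous, concave, nondecreasing and $o(r)$. Hence $\omega(r)=1+\int_r^{r+1}\hat\omega(s)\,ds$ is a sublinear growth bound with $\omega\ge\omega_0$. If $\omega_0(r)\le r$, then $\hat\omega$ is $1$-Lipschitz and $\omega'\le1$.

## References

[1] Z. Hu, C. De Persis and P. Tesi, "Enforcing contraction via data," arXiv:2401.07819.

[2] I. R. Manchester and J.-J. E. Slotine, "Control contraction metrics: convex and intrinsic criteria for nonlinear feedback design," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] A. Pavlov, N. van de Wouw and H. Nijmeijer, "Convergent systems: analysis and synthesis," in *Control and Observer Design for Nonlinear Finite and Infinite Dimensional Systems*, Springer, 2005.

[4] M. Giaccagli, V. Andrieu, S. Tarbouriech and D. Astolfi, "Infinite gain margin, contraction and optimality: an LMI-based design," *Eur. J. Control*, vol. 68, 2022.

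[5] A. Gokhale, A. V. Proskurnikov, Y. Kawano and F. Bullo, "A nonlinear separation principle via contraction theory: applications to neural networks, control, and learning," arXiv:2604.15238.

[6] X. Mao, A. Dong and C. Chen, "Contraction analysis and control of polynomial dynamical systems," arXiv:2611.20252.

[7] F. Mazenc, L. Praly and W. P. Dayawansa, "Global stabilization by output feedback: examples and counterexamples," *Syst. Control Lett.*, vol. 23, 1994.

[8] A. A. Ahmadi, M. Krstic and P. A. Parrilo, "A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function," in *Proc. IEEE CDC-ECC*, 2011.

[9] A. Duvall and E. D. Sontag, "Global exponential stability (and contraction of an unforced system) does not imply entrainment to periodic inputs," arXiv:2310.03241.

[10] G.-C. Rota and G. Strang, "A note on the joint spectral radius," *Indag. Math.*, vol. 22, 1960.

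[11] H. Radjavi and P. Rosenthal, *Simultaneous Triangularization*, Springer, 2000.

[12] R. T. Rockafellar, "Characterization of the subdifferentials of convex functions," *Pacific J. Math.*, vol. 17, 1966.

[13] A. Fathi and E. Maderna, "Weak KAM theorem on non compact manifolds," *NoDEA Nonlinear Differential Equations Appl.*, vol. 14, 2007.

[14] E. D. Sontag, "Contractive systems with inputs," in *Perspectives in Mathematical System Theory, Control, and Signal Processing*, Springer, 2010.
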